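# A Smaller Proximal Matrix Can Square the Iteration Count of Distributed Jacobi-Proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distributed Jacobi-proximal ADMM of Xiao, Deng and Xu rests on the principle that a smaller proximal matrix gives faster convergence. This paper determines how far that principle holds for matrices satisfying their positive definiteness assumption. Speed is measured by $T(P)$, the number of iterations that halves the distance to the primal-dual solution set from every starting point. (1) If $P\preceq P'$ and the damping parameter satisfies $0<\gamma<2$, then $T(P)\le C\,(T(P')^2+1/(2-\gamma))$ for every solvable convex problem on every connected network, with $C$ absolute. For $1\le\gamma<2$ both terms are necessary, and for $\gamma=2$ there is no network-independent bound. (2) On a fixed network, in dimension at least three, there is a dichotomy for every $\gamma\in(0,2]$. If the matrices $\sum_i(P_i+\rho d_iI)$ of two choices are proportional, their halving times agree up to a factor independent of the objective. Otherwise each can be of the order of the square of the other, and no larger.

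**Keywords:** consensus convex optimization; Jacobi-proximal ADMM; proximal matrix; damping parameter; lower bound

## 1. Introduction

The subject of this paper is the consensus problem

$$\min_{z\in\mathbb R^m}\ \sum_{i=1}^n f_i(z),\tag{1.1}$$

where the convex function $f_i:\mathbb R^m\to\mathbb R$ belongs to agent $i$ of a connected network. We assume that a minimizer exists.

The alternating direction method of multipliers (ADMM) has both sequential [2] and parallel [3] versions for (1.1). Deng et al. [4] made Jacobi updates convergent for general multi-block problems by adding proximal terms $\frac12\|x_i-x_i^k\|_{P_i}^2$. Xiao, Deng and Xu [1] used the network structure to allow much smaller matrices, such as $P_i=\rho d_iI$, with any damping parameter $\gamma\in(0,2]$. Here $\rho$ is the penalty parameter and $d_i$ is the degree of agent $i$. They infer faster convergence from experiments and from the recommendation of Fazel et al. [5] to keep proximal matrices as small as possible.

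The same aim motivates the optimal proximal bound of He, Ma and Yuan [6], and is reflected in the enlarged step-size regions of [7,8]. Those results concern which parameters give convergence. Regarding speed, Han, Sun and Zhang [9] derived linear rates for semi-proximal ADMM from an error bound, and Luke, Teboulle and Thao [10] showed that such bounds are also necessary for linear convergence of fixed-point iterations. Metric selection is studied in [11]. Quadratic gaps are known between different algorithms, such as restarted and plain primal-dual methods [12], or ADMM and gradient descent [13]. We are not aware of a sharp comparison between the actual iteration counts of two proximal matrices on the same problem.

We give such a comparison for the halving time $T(P)$ defined in Section 2, for matrices satisfying the assumption of [1].

(1) If $P\preceq P'$ and $\gamma<2$, then $T(P)=O(T(P')^2+1/(2-\gamma))$, uniformly over networks and convex objectives.

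(2) For $\gamma\ge1$ this bound is sharp, even for $m=1$ and $P_i=\rho d_i$. On one family of networks, that choice needs $\Omega(n)$ iterations for all $\rho$ and $\gamma$. Doubling a third of the weights brings the count down to $O(\sqrt n)$ for a suitable $\rho$.

(3) On a fixed network with $m\ge3$, the worst-case comparison is decided by the $m\times m$ matrix $\sum_i(P_i+\rho d_iI)$, up to scale. In particular, any rank-one increase at a single agent, however small, reduces the count to the order of its square root on some family of quadratic problems.

Section 2 fixes the notation. Section 3 proves the upper bounds. Section 4 gives extremal examples on growing networks, Section 5 treats an arbitrary fixed network, and Section 6 concludes.

## 2. Problem Formulation and the Halving Time

Let $G$ be a connected undirected graph with $n\ge2$ agents. Denote its edge-node incidence matrix by $\tilde A$, its adjacency matrix by $\bar A$, and the neighbors of $i$ by $N(i)$. Put $A=\tilde A\otimes I_m$, $L=A^TA$ and $f(x)=\sum_if_i(x_i)$. Then (1.1) amounts to minimizing $f$ subject to $Ax=0$.

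**Algorithm 1 (DJP-ADMM [1]).** Choose $\rho>0$, $\gamma\in(0,2]$, a symmetric matrix $P=\operatorname{diag}(P_1,\dots,P_n)$ and $u^0=(x^0,\lambda^0)$. For $k\ge1$, set

$$\begin{aligned}x_i^k&=\arg\min_{x_i}\ f_i(x_i)-\langle (A^T\lambda^{k-1})_i,x_i\rangle+\frac\rho2\sum_{j\in N(i)}\|x_i-x_j^{k-1}\|^2+\frac12\|x_i-x_i^{k-1}\|_{P_i}^2,\\ \lambda^k&=\lambda^{k-1}-\gamma\rho Ax^k.\end{aligned}$$

**Assumption 1 ([1]).** *The matrix $Q=P+\rho\bar A\otimes I_m$ is positive definite.*

Such a $P$ is called *admissible*. The choice $P_i=\rho d_iI$ is admissible exactly when $G$ is not bipartite. Throughout, $P'$ is a second admissible matrix, with associated matrix $Q'$, used with the same $f,\rho,\gamma$.

Write $\Delta x^k=x^k-x^{k-1}$, and similarly for other sequences. The vector $x^k$ is the unique solution of

$$A^T\lambda^{k-1}-\rho Lx^k-Q\Delta x^k\in\partial f(x^k).\tag{2.1}$$

Let $\Phi_P$ be the map $u^{k-1}\mapsto u^k$. Its fixed points form the nonempty closed set

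$$U^*=\{(x,\lambda):Ax=0,\ A^T\lambda\in\partial f(x)\}.$$

We use the norm underlying the analysis of [1],

$$\|u\|_P^2=\|x\|_Q^2+\frac1{\gamma\rho}\|\lambda\|^2,$$

and write $\operatorname{dist}_P(u)$ for the distance to $U^*$ in this norm. The *halving time* is

$$T(P)=\inf\{k\ge1:\ \operatorname{dist}_P(\Phi_P^ku)\le\tfrac12\operatorname{dist}_P(u)\ \text{ for all }u\}.\tag{2.2}$$

The *aggregate matrix* is

$$S(P)=(\mathbf 1\otimes I_m)^TQ(\mathbf 1\otimes I_m)=\sum_{i=1}^n(P_i+\rho d_iI_m)\succ0.\tag{2.3}$$

**Remark 1.** The halving time is finite exactly when the distance to $U^*$ decays at a uniform global linear rate. Upper bounds in terms of $T(P')$ are trivial when $T(P')=\infty$, so their proofs assume it is finite.

## 3. Convergence Analysis

In this section we rescale the multiplier and write $u=(x,y)$, where

$$y=\frac{\lambda}{\sqrt{\gamma\rho}},\qquad B=\sqrt{\gamma\rho}\,A,\qquad c=1-\frac1\gamma,\qquad \alpha=1-2c=\frac{2-\gamma}{\gamma}.$$

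We also move a chosen point $(x^*,y^*)\in U^*$ to the origin and replace $f$ by

$$F(x)=f(x^*+x)-f(x^*)-\langle B^Ty^*,x\rangle.$$

Both $F$ and its conjugate $F^*$ are nonnegative and vanish at $0$. The algorithm becomes

$$\Delta y^k=-Bx^k,\qquad g^k=B^Ty^k+cB^TBx^k-Q\Delta x^k,\tag{3.1}$$

with $g^k\in\partial F(x^k)$. In particular, $\langle g^k,x^k\rangle=F(x^k)+F^*(g^k)\ge0$.

The Fenchel gap $\Gamma(x,g)=F(x)+F^*(g)-\langle g,x\rangle$ is nonnegative. Expanding it gives, for $g'\in\partial F(x')$ and $F^*(g)<\infty$,

$$\langle g'-g,x'-x\rangle=\Gamma(x,g')+\Gamma(x',g)-\Gamma(x,g)\ge-\Gamma(x,g).\tag{3.2}$$

**Lemma 1.** *Any sequences obeying the linear relations (3.1) satisfy*

$$\|u^{k-1}\|_P^2-\|u^k\|_P^2=2\langle g^k,x^k\rangle+\|\Delta x^k\|_Q^2+\alpha\|Bx^k\|^2.\tag{3.3}$$

*Consequently, $\Phi_P$ is nonexpansive, and $\operatorname{dist}_P(u^k)$ is nonincreasing along the algorithm.*

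**Proof.** By (3.1),

$$\langle g^k,x^k\rangle=-\langle y^k,\Delta y^k\rangle+c\|\Delta y^k\|^2-\langle Q\Delta x^k,x^k\rangle.$$

Use $2\langle y^k,\Delta y^k\rangle=\|y^k\|^2-\|y^{k-1}\|^2+\|\Delta y^k\|^2$ and the analogous identity for $x$ to get (3.3). Applied to the difference of two runs, (3.3) and the monotonicity of $\partial F$ give nonexpansiveness. □

For a run of the algorithm, define

$$\delta_N=\|u^0\|_P^2-\|u^N\|_P^2,\qquad E_N=\sum_{k=1}^N\big(\langle g^k,x^k\rangle+\|\Delta u^k\|_P^2\big),\qquad \bar x^k=\frac{x^k+x^{k-1}}2.$$

At $\gamma=2$, identity (3.3) does not control $Bx^k$. The next lemma supplies that control.

**Lemma 2.** *Let $N\ge2$. For $1\le\gamma\le2$,*

$$\sum_{k=2}^N\|B\bar x^k\|^2\le\tfrac12\|Bx^1\|^2+3\|u^0\|_P\sqrt{\delta_N}.\tag{3.4}$$

*For every $\gamma\in(0,2]$ there is a constant $C$, depending only on $B$ and $Q$, such that*

$$E_N\le C\|u^0\|_P\sqrt{\delta_N}\le C\|u^0\|_P^2.\tag{3.5}$$

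**Proof.** Let $\gamma\ge1$ and $a_k=Bx^k$. Since $x^k\in\partial F^*(g^k)$, we have $F^*(g^k)-F^*(g^{k-1})\le\langle\Delta g^k,x^k\rangle$ for $k\ge2$. Substituting (3.1) gives

$$\begin{aligned}(1-c)\|a_k\|^2+c\langle a_k,a_{k-1}\rangle\le{}&F^*(g^{k-1})-F^*(g^k)+\langle Q\Delta x^{k-1},\Delta x^k\rangle\\&+\langle Q\Delta x^{k-1},x^{k-1}\rangle-\langle Q\Delta x^k,x^k\rangle.\end{aligned}$$

The left side equals

$$\|B\bar x^k\|^2+\frac\alpha4\|a_k-a_{k-1}\|^2+\frac{1-c}2\big(\|a_k\|^2-\|a_{k-1}\|^2\big).$$

By (3.3), the right sides for $2\le k\le N$ sum to at most

$$\langle g^1,x^1\rangle+\sum_{k=1}^N\|\Delta x^k\|_Q^2+2\|u^0\|_P\sqrt{\delta_N}\le3\|u^0\|_P\sqrt{\delta_N}.$$

This proves (3.4).

Next, $a_1=B\bar x^2-\frac12B\Delta x^2$ gives $\frac12\|a_1\|^2\le\frac34\|B\bar x^2\|^2+\frac38\|B\Delta x^2\|^2$. The first term can be absorbed into the left side of (3.4). Since $\sum_{k\le N}\|B\Delta x^k\|^2\le C\delta_N$ and $a_k=B\bar x^k+\frac12B\Delta x^k$, we obtain $\sum_{k\le N}\|a_k\|^2\le C\|u^0\|_P\sqrt{\delta_N}$. Together with (3.3), this gives (3.5).

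For $\gamma\le1$ we have $\alpha\ge1$, so (3.3) gives $E_N\le\delta_N$ directly. □

The following lemma adapts the argument of [10] that linear convergence implies an error bound. Here the bound passes from one proximal matrix to another.

**Lemma 3.** *If $Q\preceq\kappa Q'$ with $\kappa\ge1$, then for all $u$,*

$$\operatorname{dist}_P(\Phi_Pu)\le2\kappa\,T(P')\,\|\Phi_Pu-u\|_P.$$

**Proof.** Put $t=T(P')$ and $u^+=(x^+,y^+)=\Phi_Pu$. Define $\tilde u=(\tilde x,y)$ by $Q'(x^+-\tilde x)=Q(x^+-x)$. By (2.1), $\Phi_{P'}\tilde u=u^+$. Since $Q(Q')^{-1}Q\preceq\kappa Q$,

$$\|u^+-\tilde u\|_{P'}\le\sqrt\kappa\,\|u^+-u\|_P.$$

Nonexpansiveness and (2.2) give

$$\operatorname{dist}_{P'}(\tilde u)\le t\|u^+-\tilde u\|_{P'}+\tfrac12\operatorname{dist}_{P'}(\tilde u).$$

Combine these inequalities with $\operatorname{dist}_P(u^+)\le\sqrt\kappa\operatorname{dist}_{P'}(u^+)\le\sqrt\kappa\operatorname{dist}_{P'}(\tilde u)$. □

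In the next two proofs, the origin is a point of $U^*$ nearest to $u^0$, and $\|u^0\|_P=1$. This normalization is harmless, because replacing $F(x)$ by $s^{-2}F(sx)$ rescales all runs and preserves halving times.

**Theorem 1.** *There is an absolute constant $C$ such that, for every network, every problem (1.1), every $\rho>0$, every $\gamma\in(0,2)$ and all admissible $P\preceq P'$,*

$$T(P)\le C\Big(T(P')^2+\frac1{2-\gamma}\Big).\tag{3.6}$$

**Proof.** Put $t=T(P')$. If $\gamma\le1$, then (3.3) provides $k\le N$ with $\|\Delta u^k\|_P\le N^{-1/2}$. Lemma 3 with $\kappa=1$ gives $T(P)\le16t^2$.

Let $1\le\gamma<2$ and $N\ge2$. Applying (3.3) to the sequence $\Delta u^k$ gives

$$2\sum_{k\ge2}\langle\Delta g^k,\Delta x^k\rangle\le\|\Delta u^1\|_P^2\le4.$$

Also $\|Bx^1\|^2\le4$. Hence, by (3.3) and (3.4), some $k\in\{2,\dots,N\}$ satisfies

$$\|B\bar x^k\|^2+\|\Delta x^k\|_Q^2+\alpha\|Bx^k\|^2+\langle\Delta g^k,\Delta x^k\rangle\le r^2:=\frac8{N-1}.$$

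All four terms are nonnegative. Set $\bar u=(\bar x^k,\,y^k+cBx^k)$. Then $\|u^k-\bar u\|_P\le r/(2\sqrt\alpha)$. By convexity and (3.2),

$$\Gamma(\bar x^k,g^k)\le\tfrac12\Gamma(x^{k-1},g^k)\le\tfrac12\langle\Delta g^k,\Delta x^k\rangle\le\tfrac12r^2.$$

Run the algorithm with $P'$ from $\bar u$. Write its iterates as $\bar u+e^j$, with $e^j=(\xi^j,\eta^j)$, and its subgradients as $g'^j$. From (3.1),

$$g'^j-g^k=B^T(\eta^j-c\Delta\eta^j)-Q'\Delta\xi^j+Q\Delta x^k,\qquad B\xi^j=-\Delta\eta^j-B\bar x^k.$$

By (3.2), $2\langle g'^j-g^k,\xi^j\rangle\ge-r^2$. Expanding as in Lemma 1, we find

$$\|e^j\|_{P'}^2-\|e^{j-1}\|_{P'}^2\le r^2-2\langle(1-c)\eta^j+c\eta^{j-1},B\bar x^k\rangle+2\langle Q\Delta x^k,\xi^j\rangle.$$

Let $R=\max_{j\le t}\|e^j\|_{P'}$. Since $e^0=0$ and $Q\preceq Q'$, summation gives $R^2\le tr^2+4trR$. Thus $R\le5tr$.

By (2.2), $\operatorname{dist}_{P'}(\bar u)\le2R$. Therefore

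$$\operatorname{dist}_P(u^N)\le\operatorname{dist}_P(u^k)\le r\Big(10t+\frac1{2\sqrt\alpha}\Big).$$

The right side is at most $1/2$ once $N-1\ge6400t^2+32/(2-\gamma)$. □

On a fixed network the endpoint $\gamma=2$ can be included, and the square disappears when the aggregate matrices are proportional.

**Theorem 2.** *Fix $G$, $m$, $\rho>0$, $\gamma\in(0,2]$ and admissible $P,P'$, not necessarily ordered. There is a constant $C$ such that the following hold for every problem (1.1).*

*(i) $T(P)\le C\,T(P')^2$.*

*(ii) If $S(P')$ is a scalar multiple of $S(P)$, then $C^{-1}T(P')\le T(P)\le C\,T(P')$.*

**Proof.** Constants denoted by $C$ depend only on the fixed data. Put $t=T(P')$.

(i) By (3.5), some $k\le N$ has $\|\Delta u^k\|_P^2\le C/N$. Lemma 3 gives $\operatorname{dist}_P(u^N)\le Ct/\sqrt N$.

(ii) By symmetry, it suffices to prove the upper bound. The idea is that a run with $P$ that loses little energy becomes, after a change of time scale, an approximate run with $P'$.

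Write $S(P')=h^{-2}S(P)$ with $h>0$. The bilinear form of $h^{-2}Q-Q'$ vanishes on $\ker B\times\ker B$. Hence there are matrices $R_1,R_2$ with

$$h^{-2}Q-Q'=B^TR_1+R_2B.\tag{3.7}$$

Let $J=\ell t$ and $N=\lceil hJ\rceil+1$, where the positive integer $\ell$ will be chosen last. No constant $C$ depends on $\ell$ before that choice.

*Step 1: resampling.* For any sequence $(z^k)$ and $1\le j\le J$, put

$$[z]_j=\frac1h\int_{(j-1)h}^{jh}z^{\lceil s\rceil}\,ds,$$

and set $[u]_0=u^0$. Let $\hat u_j=(\hat x_j,\hat y_j)$ be the value at time $jh$ of the piecewise linear interpolant of $(u^k)$. Then $\Delta\hat u_j=h[\Delta u]_j$.

Call a sequence indexed by $j\le J$ *small* if its squared norms sum to at most $CE_N$. Each averaging window meets a bounded number of unit intervals, and conversely. So $\hat u_j-[u]_j$ and $\Delta\hat u_j$ are small, and hence so is $\Delta[x]_j$. The sequence $B[x]_j$ is small as well, since $B[x]_j=-\Delta\hat y_j/h$ for $j\ge1$ and $B[x]_0=B[x]_1-B\Delta[x]_1$.

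With $b=\min\{1,1/h\}$, define

$$\tilde u_j=(\tilde x_j,\tilde y_j)=(bh[x]_j,\ b\hat y_j),\qquad \tilde g_j=b[g]_j.$$

Averaging (3.1) and using (3.7) gives

$$\Delta\tilde y_j=-B\tilde x_j,\qquad B^T\tilde y_j+cB^TB\tilde x_j-Q'\Delta\tilde x_j=\tilde g_j+B^Tp_j+\Delta q_j,\tag{3.8}$$

with the small sequences

$$\begin{aligned}p_j&=b(\hat y_j-[y]_j)+cb(h-1)B[x]_j+R_1\Delta\tilde x_j,\\ q_j&=R_2B\tilde x_j+(b/h)Q(\hat x_j-[x]_j).\end{aligned}$$

*Step 2: the Fenchel gaps.* Since $b\le1$ and $bh\le1$, convexity gives

$$F(\tilde x_j)+F^*(\tilde g_j)\le[F(x)+F^*(g)]_j=[\langle g,x\rangle]_j.$$

Because $\langle g^k,x^k\rangle\ge0$, we also have

$$-\langle[g]_j,[x]_j\rangle\le\big[\langle g-[g]_j,\ x-[x]_j\rangle\big]_j.$$

By (3.1), $\|\Delta g^k\|\le C(\|\Delta u^k\|_P+\|\Delta u^{k-1}\|_P)$ for $k\ge2$. So the right sides of both displays sum to at most $CE_N$, and

$$\sum_{j=1}^J\Gamma(\tilde x_j,\tilde g_j)\le CE_N.\tag{3.9}$$

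*Step 3: comparison with a true run.* Let $v^j=\Phi_{P'}^j\tilde u_0$, with subgradients $g'^j$, and put $e^j=v^j-\tilde u_j=(\xi^j,\eta^j)$. By (3.8), $e^j$ obeys (3.1) for $Q'$, with $g'^j-\tilde g_j-B^Tp_j-\Delta q_j$ in place of $g^j$. Sum (3.3), apply (3.2), and sum by parts using $e^0=0$. This yields

$$\tfrac12\|e^J\|_{P'}^2\le\sum_{j=1}^J\Big(\Gamma(\tilde x_j,\tilde g_j)-\langle p_j,\Delta\eta^j\rangle-\langle q_{j-1},\Delta\xi^j\rangle\Big)+\langle q_J,\xi^J\rangle.$$

Lemmas 1 and 2, applied to both runs, give $E_N\le C$, $\|\xi^J\|\le C$ and $\sum_j\|\Delta e^j\|_{P'}^2\le C$. By the Cauchy–Schwarz inequality, (3.9) and (3.5),

$$\|e^J\|_{P'}^2\le C\sqrt{E_N}\le C\delta_N^{1/4}.$$

*Step 4: contraction.* By (2.2), $\operatorname{dist}_{P'}(v^J)\le C2^{-\ell}$. The point $\tilde u_J$ lies within $C\sqrt{E_N}$ of $(bhx^N,by^N)$. In the norm $\|\cdot\|_P$, the latter point lies within $1-a$ of $u^N$, where $a=\min\{h,1/h\}$. Consequently,

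$$\operatorname{dist}_P(u^N)\le1-a+C\big(\delta_N^{1/8}+2^{-\ell}\big).$$

Choose $\ell$ with $C2^{-\ell}\le a/4$. If $C\delta_N^{1/8}\le a/4$, then $\operatorname{dist}_P(u^N)\le1-a/2$. Otherwise,

$$\operatorname{dist}_P(u^N)^2\le1-\delta_N\le1-(a/4C)^8.$$

Thus $N=O(t)$ iterations contract the distance by a fixed factor below one, from any starting point. A bounded number of repetitions halves it. □

**Remark 2.** For fixed $\gamma<2$, the quadratic upper bounds follow the familiar passage between error bounds and linear rates [9,10]. The additive dependence on $\gamma$, the endpoint $\gamma=2$ and part (ii) need the additional arguments above. Part (ii) is a nonlinear, discrete relative of Haraux's comparison of damped and undamped oscillations [14]. Measuring approximate trajectories by Fenchel gaps goes back to Brezis and Ekeland [15].

## 4. Extremal Examples

Here $m=1$ and $f$ is quadratic with Hessian $H$. Translate a solution to the origin and discard the component of $\lambda$ in $\ker A^T$, which is constant and does not affect distances. With $w=A^T\lambda$ and $M=\operatorname{diag}(P_i+\rho d_i)$, the algorithm reads

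$$(H+M)x^+=(M-\rho L)x+w,\qquad w^+=w-\gamma\rho Lx^+,\tag{4.1}$$

and $\|u\|_P^2=x^T(M-\rho L)x+w^T(\gamma\rho L)^\dagger w$. We use three elementary facts.

**(F1)** If the iteration has an eigenvalue $\mu$ on the orthogonal complement of $U^*$, then $|\mu|^{T(P)}\le1/2$ whenever $T(P)$ is finite. Bernoulli's inequality gives $T(P)\ge1/(2(1-|\mu|))$.

**(F2)** If all eigenvalues of $K$ have negative real part, then $\|(I+\varepsilon K+O(\varepsilon^2))^k\|\le Ce^{-\varepsilon k/C}$ for small $\varepsilon>0$. This follows from a quadratic Lyapunov function for $K$, and is uniform on compact families.

**(F3)** Suppose $M=M_0I$. An eigenvector of $L$ with eigenvalue $\sigma>0$ that lies in $\ker H$ determines an invariant plane of (4.1). With $s=\rho\sigma/M_0$, the characteristic polynomial there is

$$\chi_s(\mu)=\mu^2-(2-(1+\gamma)s)\mu+1-s.$$

For $0<s<1$ its roots lie in the open unit disk, because $\chi_s(\pm1)>0$ and $|\chi_s(0)|<1$.

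### A. Proximal Weights

For $d\ge3$, take three cliques of size $d-1$ and join corresponding vertices by triangles. This network is $d$-regular, with $n=3(d-1)$. Let $f_i(z)=\frac12(z-\theta_i)^2$ on the first clique and $f_i=0$ on the others. This is the averaging problem tested in [1], with the data held by a third of the agents.

**Theorem 3.** *For this problem, the following hold.*

*(i) For all $\rho>0$, all $\gamma\in(0,2]$ and every admissible $P=pI$, including $p=\rho d$, one has $T(P)\ge d/6$.*

*(ii) Let $\rho=d^{-1/2}$, with $P_i'=\rho d$ on the first two cliques and $P_i'=2\rho d$ on the third. Then $T(P')\le C\sqrt d$ for $d\ge d_0$. The constants $C,d_0$ depend only on $\gamma\in(0,2]$, and can be taken absolute for $\gamma\in[1,2]$.*

**Proof.** Let $L_3=3I-\mathbf 1\mathbf 1^T$ be the Laplacian of a triangle. Choose an orthonormal basis of $\mathbb R^{d-1}$ containing a constant vector. It splits (4.1) into blocks with $x\in\mathbb R^3$ and $H=\operatorname{diag}(1,0,0)$. One block has $L=L_3$, and the others have $L=L_3+(d-1)I$. The largest eigenvalue of $L$ is $d+2<2d$, so $\rho dI$ and $P'$ are admissible.

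(i) Admissibility means $M_0>\rho(d+2)$. Apply (F3) to the vector $(0,1,-1)$ in the first block. Then $s<3/(d+2)$, and some root has modulus at least $\sqrt{1-s}\ge1-s$. Now use (F1).

(ii) Put $\varepsilon=d^{-1/2}$ and $W=\operatorname{diag}(2,2,3)$. Each block becomes

$$(W+\varepsilon H)x^+=(W-\varepsilon^2L)x+\varepsilon w,\qquad w^+=w-\gamma\varepsilon Lx^+.$$

In the first block, $w\perp\mathbf 1$ and the iteration matrix is $I+\varepsilon K+O(\varepsilon^2)$, where

$$K(x,w)=\big(W^{-1}(w-Hx),\ -\gamma L_3x\big).$$

The form $\varepsilon\|u\|_{P'}^2$ tends to $x^TWx+\|w\|^2/(3\gamma)$. The derivative of this limit along $\dot u=Ku$ is $-2x_1^2$.

An eigenvector of $K$ whose eigenvalue $\mu$ has $\operatorname{Re}\mu\ge0$ must therefore have $x_1=0$. It follows that $w=\mu Wx$ and $\gamma L_3x=-\mu^2Wx$. The first row gives $x_3=-x_2$, and the remaining rows give

$$(3\gamma+2\mu^2)x_2=(3\gamma+3\mu^2)x_2=0.$$

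Hence $x=w=0$, a contradiction. By (F2), this block is halved in $O(1/\varepsilon)$ iterations.

In the other blocks, use the coordinates $(x,\zeta)$ with $\zeta=\varepsilon w$. Since $\varepsilon^2L\to I$, the iteration tends to

$$Wx^+=(W-I)x+\zeta,\qquad \zeta^+=\zeta-\gamma x^+,$$

whose characteristic polynomial is $\chi_{1/2}^2\chi_{1/3}$. The form $\varepsilon\|u\|_{P'}^2$ tends to the positive definite form $x^T(W-I)x+\|\zeta\|^2/\gamma$. So these blocks are halved in $O(1)$ iterations. All estimates are uniform for $\gamma\in[1,2]$, by compactness. □

### B. Damping Parameter

For odd $d\ge3$, take the complete bipartite graph with $d-1$ vertices on each side, and add a perfect matching inside each side. Let $f=0$, $P=\rho dI$ and $P'=2\rho dI$.

**Theorem 4.** *For $\gamma\in[1,2]$, both matrices are admissible, $T(P')$ is bounded by an absolute constant, and*

$$\liminf_{d\to\infty}T(P)\ge\frac1{2(2-\gamma)}.$$

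*For $\gamma=2$, this means $T(P)\to\infty$.*

**Proof.** The network is $d$-regular. Its nonzero Laplacian eigenvalues lie in $\{d-1,d+1,2d-2\}$, and $2d-2$ occurs. All are less than $2d$, which gives admissibility. The consensus direction belongs to $U^*$, and its orthogonal complement splits into the planes of (F3).

For $P'$, every plane has $s\in[2/9,2/3]$. In the coordinates $(x,w/M_0)$, the iteration and the form $\|u\|_{P'}^2/M_0$ depend only on $(s,\gamma)$, and do so continuously. Compactness bounds $T(P')$.

For $P$, one plane has $s=1-1/d$. As $d\to\infty$, a root of $\chi_s$ tends to $1-\gamma$. Apply (F1). □

**Corollary 1.** *Let $\gamma\in[1,2)$, and let $t$ exceed a suitable absolute constant. Over all networks, problems, penalties and admissible pairs $P\preceq P'$ with $T(P')\le t$,*

$$\sup T(P)=\Theta\Big(t^2+\frac1{2-\gamma}\Big),$$

*with absolute constants. For $\gamma=2$ the supremum is infinite. Both statements remain true under the restrictions $m=1$, $P_i=\rho d_i$ and $P'\preceq2P$.*

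**Proof.** Combine Theorem 1, Theorem 3 with $d=\lfloor(t/C)^2\rfloor$, and Theorem 4. □

## 5. Application to an Arbitrary Network

We now show that, for $m\ge3$, the condition of Theorem 2(ii) is necessary on every network, and that its failure costs the full square.

**Theorem 5.** *Fix $G$, $m\ge3$, $\rho>0$, $\gamma\in(0,2]$ and admissible $P,P'$ whose aggregate matrices are not proportional. There are convex quadratic problems (1.1), indexed by $\varepsilon>0$ and each having a unique minimizer, such that as $\varepsilon\to0$,*

$$T(P)=\Theta(\varepsilon^{-2}),\qquad T(P')=\Theta(\varepsilon^{-1}).$$

**Proof.** *Step 1: the problems.* Choose a plane $X\subset\mathbb R^m$ on which the quadratic forms $S(P)$ and $S(P')$ are not proportional. Let $S,S':X\to X$ be their compressions to $X$. There is $a\in X$ for which $S^{-1}a$ and $(S')^{-1}a$ are linearly independent. Hence some $b\in X$ satisfies

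$$\langle b,S^{-1}a\rangle=0,\qquad\langle b,(S')^{-1}a\rangle\ne0.\tag{5.1}$$

The vectors $a,b$ are independent, since $\langle a,S^{-1}a\rangle>0$.

Take a unit vector $v\perp X$, and let $\Pi$ be the orthogonal projector onto $(X\oplus\mathbb Rv)^\perp$. Set

$$f_1(z)=\frac{\langle v,z\rangle^2}{2\varepsilon^2}+\frac\varepsilon2\langle b,z\rangle^2+\frac12\|\Pi z\|^2,\qquad f_2(z)=\frac{\langle v+\varepsilon a,z\rangle^2}{2\varepsilon^2},$$

and $f_i=0$ for $i>2$. The unique minimizer is $0$. As in Section 4, we restrict to $\lambda\in\operatorname{range}A$, where the distance to $U^*$ equals the norm.

*Step 2: the limit $\varepsilon=0$.* Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\mathbb R^n$. With auxiliary scalars $s_1,s_2$, relation (2.1) becomes

$$\begin{gathered}\mathbf e_1\otimes\big(s_1v+\varepsilon\langle b,x_1^+\rangle b+\Pi x_1^+\big)+\mathbf e_2\otimes s_2(v+\varepsilon a)+\rho Lx^++Q(x^+-x)=A^T\lambda,\\ \langle v,x_1^+\rangle=\varepsilon^2s_1,\qquad\langle v+\varepsilon a,x_2^+\rangle=\varepsilon^2s_2.\end{gathered}\tag{5.2}$$

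At $\varepsilon=0$, this is a saddle-point system for $(x^+,s_1,s_2)$ with a positive definite leading block and two independent constraints. It is therefore nonsingular. So $s_1,s_2$ and the iteration matrix $\Phi_\varepsilon$ are analytic near $\varepsilon=0$.

Letting $\varepsilon\to0$ in (3.3) gives

$$\|\Phi_0u\|_P^2\le\|u\|_P^2-\|x^+-x\|_Q^2.$$

Thus $\Phi_0$ is nonexpansive, and its eigenvalue $1$ is semisimple. An eigenvector for any other eigenvalue of modulus one would have $x=0$, and then $\lambda=0$ by the multiplier update. So all other eigenvalues lie in the open unit disk.

Let $\varphi\in\operatorname{range}\tilde A$ solve $\tilde A^T\varphi=\mathbf e_2-\mathbf e_1$. A fixed point of $\Phi_0$ has $x=\mathbf 1\otimes\xi$ with $\xi\perp v$. Summing the first line of (5.2) over the agents gives $\Pi\xi=0$ and $s_1+s_2=0$. Hence the fixed space is

$$\mathcal F=\{(\mathbf 1\otimes\xi,\ \nu\,\varphi\otimes v):\ \xi\in X,\ \nu\in\mathbb R\},$$

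and $s_2=-s_1=\nu$ on it.

*Step 3: the slow dynamics.* The spectral projector for the three eigenvalues of $\Phi_\varepsilon$ near $1$ is analytic in $\varepsilon$ [16, Chapter II]. Let $V_\varepsilon$ be its restriction to $\mathcal F$, so that $V_0$ is the inclusion. Then

$$\Phi_\varepsilon V_\varepsilon=V_\varepsilon\big(I+\varepsilon K+O(\varepsilon^2)\big)$$

for some operator $K$ on $\mathcal F$. On the complementary invariant subspace, the powers of $\Phi_\varepsilon$ decay geometrically, uniformly for small $\varepsilon$.

Write $K(\xi,\nu)=(\dot\xi,\dot\nu)$. For $u=V_\varepsilon(\xi,\nu)$,

$$x^+-x=\varepsilon\,\mathbf 1\otimes\dot\xi+O(\varepsilon^2),\qquad\lambda^+-\lambda=\varepsilon\dot\nu\,\varphi\otimes v+O(\varepsilon^2).$$

To find $\dot\xi$, sum the first line of (5.2) over the agents and project onto $X$. To find $\dot\nu$, use the second line of (5.2) in the multiplier update:

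$$\langle\varphi\otimes v,\lambda^+-\lambda\rangle=-\gamma\rho\langle v,x_2^+-x_1^+\rangle=\gamma\rho\varepsilon\langle a,\xi\rangle+O(\varepsilon^2).$$

Comparing terms of order $\varepsilon$ gives

$$S\dot\xi=-\langle b,\xi\rangle b-\nu a,\qquad\dot\nu=\beta\langle a,\xi\rangle,\qquad\beta=\frac{\gamma\rho}{\|\varphi\|^2}.\tag{5.3}$$

Steps 2 and 3 apply equally to $P'$, and give an operator $K'$ with $S'$ in place of $S$.

*Step 4: the two rates.* By (5.1), the plane $\{(\xi,\nu):\xi\in\mathbb RS^{-1}a\}$ is invariant under $K$. Its eigenvalues are $\pm i\omega$, where $\omega^2=\beta\langle a,S^{-1}a\rangle>0$. They are simple because $K$ is a real operator in dimension three. So $\Phi_\varepsilon$ has an eigenvalue $1+i\omega\varepsilon+O(\varepsilon^2)$, whose modulus is $1-O(\varepsilon^2)$. By (F1), $T(P)=\Omega(\varepsilon^{-2})$.

Along the flow of $K'$, the form $\langle S'\xi,\xi\rangle+\nu^2/\beta$ has derivative $-2\langle b,\xi\rangle^2$. An eigenvector whose eigenvalue $\mu$ has $\operatorname{Re}\mu\ge0$ must thus satisfy

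$$\langle b,\xi\rangle=0,\qquad\mu\xi=-\nu(S')^{-1}a.$$

By (5.1), this forces $\nu=0$. Then (5.3) gives $\langle a,\xi\rangle=0$, so $\xi=0$, a contradiction. By (F2), $T(P')=O(\varepsilon^{-1})$. Theorem 2(i) supplies the two reverse estimates. □

**Remark 3.** Slow rotation between two nearly parallel subspaces is well known for Douglas–Rachford splitting [17]. System (5.3) adds friction in a second direction. The aggregate matrix acts as a mass matrix and decides whether the rotation is coupled to that friction.

**Corollary 2.** *Fix $G$, $m$, $\rho>0$ and $\gamma\in(0,2]$.*

*(i) Any two admissible choices of the form $P_i=p_iI$ have halving times that agree up to a factor independent of the objective.*

*(ii) Let $m\ge3$, let $P$ be admissible, and obtain $P'$ by adding a positive semidefinite matrix of rank one to a single $P_i$. On some family of quadratic problems, $T(P)\to\infty$ and $T(P')=\Theta(\sqrt{T(P)})$.*

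**Proof.** In (i), both aggregate matrices are multiples of $I$, so Theorem 2(ii) applies. In (ii), their difference has rank one, so they are not proportional and Theorem 5 applies. □

**Remark 4.** Both matrices compared in the logistic regression experiment of [1] have the form in (i). For that network and those parameters, the gain in halving time is therefore bounded over all objectives. Theorem 3 shows that the factor in (i) can grow with the network, even when $P\preceq P'\preceq2P$.

## 6. Conclusions

For $\gamma$ bounded away from $2$, decreasing an admissible proximal matrix can square the halving time of DJP-ADMM, and can do no worse in order. As $\gamma$ approaches $2$, an additive loss of order $1/(2-\gamma)$ is also possible. On a fixed network with $m\ge3$, two admissible matrices either have comparable halving times on all convex problems, or each can be quadratically slower than the other. The first case occurs exactly when their aggregate matrices are proportional. For $m=1$ it always occurs. For $m=2$ with nonproportional aggregate matrices, the quadratic upper bound holds, but we have not determined the sharp exponent.

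## References

1. X.-H. Xiao, H. Deng, Y.-D. Xu, Distributed Jacobi-proximal ADMM for consensus convex optimization, Preprints (2024), doi:10.20944/preprints202401.2201.v1.
2. E. Wei, A. Ozdaglar, Distributed alternating direction method of multipliers, in: Proceedings of the IEEE Conference on Decision and Control, 2012, pp. 5445-5450.
3. W. Shi, Q. Ling, K. Yuan, G. Wu, W. Yin, On the linear convergence of the ADMM in decentralized consensus optimization, IEEE Trans. Signal Process. 62 (2014) 1750-1761.
4. W. Deng, M.-J. Lai, Z. Peng, W. Yin, Parallel multi-block ADMM with $o(1/k)$ convergence, J. Sci. Comput. 71 (2017) 712-736.
5. M. Fazel, T.K. Pong, D. Sun, P. Tseng, Hankel matrix rank minimization with applications to system identification and realization, SIAM J. Matrix Anal. Appl. 34 (2013) 946-977.
6. B. He, F. Ma, X. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal. 40 (2020) 1188-1216.
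7. S. Banert, M. Upadhyaya, P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.
8. M. Upadhyaya, The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423.
9. D. Han, D. Sun, L. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite programming, Math. Oper. Res. 43 (2018) 622-637.
10. D.R. Luke, M. Teboulle, N.H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, Math. Program. 180 (2020) 1-31.
11. P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Trans. Autom. Control 62 (2017) 532-544.
12. D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023) 133-184.
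13. G. França, J. Bento, How is distributed ADMM affected by network topology?, arXiv:1710.00889.
14. A. Haraux, Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps, Portugal. Math. 46 (1989) 245-258.
15. H. Brezis, I. Ekeland, Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps, C. R. Acad. Sci. Paris Sér. A 282 (1976) 971-974.
16. T. Kato, Perturbation Theory for Linear Operators, second ed., Springer, 1976.
17. H.H. Bauschke, J.Y. Bello Cruz, T.T.A. Nghia, H.M. Phan, X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, J. Approx. Theory 185 (2014) 63-79.
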